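\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\MI}{\mathsf I}
\newcommand{\Ent}{\mathsf H}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Tight Memory--Sample Tradeoff for Model-Agnostic Meta-Learning with Randomly Sampled Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-agnostic meta-learning (MAML) can be optimized with a constant number of samples from each randomly drawn task, but the known methods store a personalized model for every task. We determine how much of this memory is needed. Suppose that there are $n$ tasks and $d$ parameters, that one random task is available in each round, and that the learner keeps $S$ bits between rounds. Under the standard smoothness and variance assumptions, the optimal number of rounds for finding an $\eps$-stationary point is
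$\widetilde\Theta\big(nd/(S\eps^{4})\big)$.
For $\eps\le 1/n$ and polynomially large $d$, this holds for every memory size from one model to $n$ models. The lower bound applies to all randomized algorithms that use stochastic gradients and Hessian--vector products on fresh samples. Hence the rate $\eps^{-4}$ of ordinary stochastic gradient descent requires storing essentially one full model per task, however the memory is encoded. We also locate the batch size at which this phenomenon ends. With $C/\eps$ samples per round, a constant number of stored models gives a rate independent of $n$. With $c/\eps$ samples per round, no such rate is possible unless $S$ is proportional to $nd$.
\end{abstract}

\section{Introduction}

Model-agnostic meta-learning \citep{finn} looks for a model that performs well on a task after one gradient step on that task. Given risks $\cL_i(w)=\E_{z\sim\mathbf D_i}[\ell_i(w;z)]$ and an adaptation step size $\alpha>0$, it solves
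\begin{equation}\label{eq:maml}
\min_{w\in\R^d}F(w)=\frac1n\sum_{i=1}^nF_i(w),\qquad F_i(w)=\cL_i\big(w-\alpha\nabla\cL_i(w)\big).
\end{equation}
An expectation appears inside a nonlinear function, so a small batch gives a biased meta-gradient. The first analyses removed the bias with $O(\eps^{-2})$ samples from every sampled task \citep{fallah,hu20}. Such batches are unavailable when tasks appear briefly and in an order that the learner does not control, as in continual learning and cross-device federated learning.

\citet{moml} showed that memory can replace large batches. Their algorithm MOML keeps a moving average of the adapted model of each task. It reaches $\E\|\nabla F\|\le\eps$ in $O(n\eps^{-5})$ iterations, each using one random task and $O(1)$ samples. Later methods improved the rate but still keep one vector per task \citep{sox,msvr}. \citet{moml} identify this storage as the obstacle to using MOML with many tasks or large models. Their second algorithm, LocalMOML, avoids it by staying with each sampled task for $O(\eps^{-2})$ steps. Thus each known method needs either a long visit to each task or memory of order $nd$. This paper studies whether that choice is forced.

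\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}\it
If each randomly sampled task supplies only a few data points, must a MAML algorithm store a model for every task? What is the best rate with less memory?
\end{minipage}}
\end{center}

\subsection{Contributions}

Let $K$ be the number of samples available in a round. Table~\ref{tab} compares our results with earlier ones.
\begin{itemize}
\item Our main result is a lower bound. For constant $K$, every algorithm with $md$ bits of memory needs $\widetilde\Omega(\min\{n/m,\eps^{-2}\}\,\eps^{-4})$ rounds (Theorem~\ref{thm:main}). The contents of the memory are unrestricted, so the bound covers sketches, low-rank representations and stored oracle answers. We know of no earlier memory lower bound for MAML.
\item We give an algorithm with $K=1$ that stores $O(m)$ vectors and uses $\widetilde O((n/m)\eps^{-4}+n\eps^{-3})$ rounds (Theorem~\ref{thm:upper}). When $\eps\le1/n$, the two bounds match up to logarithms for all $1\le m\le n$. With $m=1$ the algorithm already improves on the rate that MOML obtains with $n$ vectors.
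\item We show that $K=\Theta(1/\eps)$ is the threshold at which memory stops mattering for the dependence on $n$. For every even $n$ and every $K\le c/\eps$, the number of rounds is $\Omega(n/(mK^2\eps^2))$ (Theorem~\ref{thm:threshold}). For $K\ge C/\eps$, $O(1)$ vectors and $\widetilde O(\eps^{-4})$ rounds suffice.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Rounds needed for an $\eps$-stationary point when one random task is available per round. Earlier bounds hold under the assumptions of the cited papers. A stored vector in Theorem~\ref{thm:upper} takes $\widetilde O(d)$ bits.}\label{tab}
\begin{tabular}{lccc}
\toprule
Method & Samples per round $K$ & Memory & Rounds\\
\midrule
BSGD \citep{hu20} & $O(\eps^{-2})$ & $O(1)$ vectors & $O(\eps^{-4})$\\
LocalMOML \citep{moml} & $O(\eps^{-2})$ & $O(1)$ vectors & $O(\eps^{-4})$\\
MLMC \citep{hu21} & up to $\mathrm{poly}(1/\eps)$ & $O(1)$ vectors & $\widetilde O(\eps^{-4})$\\
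MOML \citep{moml} & $O(1)$ & $n$ vectors & $O(n\eps^{-5})$\\
SOX \citep{sox} & $O(1)$ & $n$ vectors & $O(n\eps^{-4})$\\
\midrule
SlotMAML (Theorem~\ref{thm:upper}) & $1$ & $O(m)$ vectors & $\widetilde O(\frac nm\eps^{-4}+n\eps^{-3})$\\
Any method (Theorem~\ref{thm:main}) & $O(1)$ & $md$ bits & $\widetilde\Omega(\min\{\frac nm,\eps^{-2}\}\eps^{-4})$\\
Any method (Theorem~\ref{thm:threshold}) & $\le c/\eps$ & $md$ bits & $\Omega(\frac nm(K\eps)^{-2})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}

Three lines of work are close to ours.

\paragraph{Optimization of MAML and compositional objectives}
Problem~\eqref{eq:maml} is an instance of conditional stochastic optimization \citep{hu20} and of finite-sum coupled compositional optimization \citep{sox}. For the former, multilevel Monte Carlo \citep{giles} gives a total of $\widetilde O(\eps^{-4})$ samples if a task can be sampled as often as desired \citep{hu21}; see \citet{sen} for a multistage extension. Our upper bound uses this telescoping idea, and adds a schedule that spreads an estimate over many short visits. The rates $O(n\eps^{-3})$ of \citet{msvr} and $O(\eps^{-3.5})$ of \citet{he} require extra smoothness and evaluate a sample at several points. They lie outside our oracle model.

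\paragraph{Lower bounds for stationary points}
\citet{carmon} and \citet{arjevani23} proved the bounds $\Omega(\eps^{-2})$ and $\Omega(\eps^{-4})$ for deterministic and stochastic nonconvex optimization. From them we take the ideas of a chain that reveals one direction at a time, a random rotation, and a soft projection of the queries. For bilevel problems, \citet{gu} isolate the active part of such a chain and combine it with a cutoff of an auxiliary variable in order to control third derivatives. We use cutoffs at all dyadic scales, in the spirit of the extension theorem of \citet{whitney}. These lower bounds do not involve memory.

\paragraph{Learning with bounded memory}
Memory--sample tradeoffs are known for parity learning \citep{raz} and linear regression \citep{sharan}, and memory--query tradeoffs are known for convex optimization \citep{marsden,menart}. \citet{cpp} show that continual PAC learning needs memory linear in the number of tasks when the tasks are presented once, in sequence. In our setting tasks recur, and memory determines the speed of learning. We bound the growth of the mutual information between a hidden parameter and the memory state. This follows an argument of \citet{dgkr} for distribution testing.

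\section{Preliminaries}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\Ent$ for entropy, and $\MI$ for mutual information. Logarithms are natural, and $\Lambda=\log(1/\eps)$. The positive parameters $\alpha,L,\rho,G,\sigma_G,\sigma_H,\Delta$ are fixed, with $\alpha L\le1$. The positive constants $c,C$ depend only on them and may change from line to line. We always assume that $\eps$ is below a sufficiently small constant. A tilde hides powers of $\log(nd/\eps)$.

\subsection{Assumptions}

We work under the conditions used for the first version of MOML in \citet{moml}.

\begin{assumption}\label{a1}
Each $\cL_i$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and $\|\nabla\cL_i\|\le G$.
\end{assumption}
\begin{assumption}\label{a2}
The derivatives $\nabla\ell_i(w;z)$ and $\nabla^2\ell_i(w;z)$ are unbiased, and their mean squared errors are at most $\sigma_G^2$ and $\sigma_H^2$.
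\end{assumption}
\begin{assumption}\label{a3}
$F(0)-\inf F\le\Delta$.
\end{assumption}

An instance satisfying all three is \emph{admissible}. Since
\begin{equation}\label{eq:grad}
\nabla F_i(w)=\big(\Id-\alpha\nabla^2\cL_i(w)\big)\nabla\cL_i\big(w-\alpha\nabla\cL_i(w)\big),
\end{equation}
the gradient of $F$ is bounded by $2G$ and is Lipschitz with constant $L_F=4L+\alpha\rho G$.

An \emph{$(S,K,T)$-algorithm} runs for $T$ rounds. In each round it is shown an independent, uniformly random task $i$, and makes at most $K$ adaptive queries. A query is a pair $(w,p)$ with $\|p\|=1$. Its answer is
\[
\big(\nabla\ell_i(w;z),\ \nabla^2\ell_i(w;z)\,p\big)\qquad\text{for a fresh sample }z\sim\mathbf D_i .
\]
After round $t$ the algorithm retains only a state $M_t\in\{0,1\}^S$, and it computes its output $\widehat w$ from $M_T$. It has free access to the round number and to a read-only random string. Time and workspace within a round are unlimited. The algorithm is \emph{$\eps$-accurate} if $\E\|\nabla F(\widehat w)\|\le\eps$ on every admissible instance with the given $n$ and $d$. Every round counts, whether or not its samples are used, so the data stream has length $KT$.

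\subsection{Main Challenges}

The first difficulty is smoothness. The usual hard chains have third derivatives of order $1/\eps$, which Assumption~\ref{a1} forbids. In fact, a stationary point of a single risk with these properties can be found with $O(\eps^{-3})$ queries \citep{arjevani20}. We therefore place the chain in a \emph{derivative} of the risk, from which the adaptation step copies it into $F$. This requires a new chain that splits into one well-behaved piece at each length scale.

The second difficulty is to make the factors $n/m$ and $\eps^{-4}$ multiply. Showing that a forgotten task is expensive to relearn is not enough. Nearly every step along the chain must require knowledge of the current task. The argument must also hold for a memory that mixes information about all tasks and all steps in an arbitrary way.

\section{MAML with a Memory Budget}

\subsection{Algorithm Outline}

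Fix the current model $w$. For a task $i$ and an integer $B$, the estimate $\Est_i(B)$ uses $3B$ queries. It averages $B$ stochastic gradients at $w$ to get $g_1$. It then averages $B$ stochastic gradients at $w-\alpha g_1$ to get $g_2$. Finally it averages $B$ products $\nabla^2\ell_i(w;z)g_2$ to get $g_3$, and returns $g_2-\alpha g_3$.

A \emph{job of level $j$} computes $\Est_i(1)$ if $j=0$, and $\Est_i(2^j)-\Est_i(2^{j-1})$ otherwise. A job can be suspended after any query by storing $O(1)$ vectors. Algorithm~\ref{alg} keeps $m$ such jobs open in $m$ \emph{slots}. Different slots serve disjoint groups of tasks, so they never compete for a round. For a large constant $C_0$, set
\[
j_*=\lceil\log_2(C_0/\eps)\rceil,\qquad N_j=\Big\lceil\frac{C_0\Lambda}{2^jm\eps^2}\Big\rceil,\qquad W=5\sum_{j=0}^{j_*}2^jN_j,\qquad T_0=\Big\lceil\frac{16L_F\Delta}{\eps^2}\Big\rceil .
\]

\begin{algorithm}[t]
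\caption{SlotMAML}\label{alg}
\begin{algorithmic}[1]
\STATE Split the tasks into $m$ nonempty groups of sizes $n_1,\dots,n_m\le2n/m$, and set $w_0=0$.
\FOR{$t=0,\dots,T_0-1$}
\STATE Set $\widehat g=0$. Slot $k$ is to run, one after another, $N_j$ jobs of each level $j\le j_*$ at $w_t$. Each job is for an independent uniform task from group $k$.
\FOR{$2nW$ rounds}
\STATE If the arriving task is that of an open job, make the next query of this job.
\STATE If slot $k$ completes a level-$j$ job with result $X$, add $n_kX/(nN_j)$ to $\widehat g$ and open its next job.
\ENDFOR
\STATE Set $w_{t+1}=w_t-\widehat g/L_F$.
\ENDFOR
\STATE Return $w_t$ for a uniform $t\in\{0,\dots,T_0-1\}$ chosen in advance.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

The Lipschitz Hessian makes the bias of an estimate of order $1/B$.

\begin{lemma}\label{lem:est}
$\|\E\,\Est_i(B)-\nabla F_i(w)\|\le C/B$ and $\E\|\Est_i(B)-\nabla F_i(w)\|^2\le C/B$.
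\end{lemma}

So the longest job needs only $O(1/\eps)$ queries, and all levels have about the same cost.

\begin{theorem}\label{thm:upper}
For every integer $1\le m\le n$, a finite-precision implementation of SlotMAML is $\eps$-accurate with
\[
K=1,\qquad S=O\big(md\log(nd/\eps)\big),\qquad T=O\Big(\frac{n\Lambda^2}{m\eps^4}+\frac n{\eps^3}\Big).
\]
If $K\ge C/\eps$, there is an $\eps$-accurate algorithm with $S=O(d\log(d/\eps))$ that uses $O(\Lambda^2\eps^{-4})$ rounds and queries in total, for every $n$.
\end{theorem}

Both results are proved in Appendix~\ref{app:upper}.

\section{Memory Lower Bounds}

Throughout this section $n$ is even and $S\le md$, where $m\ge1$ is real. The proofs are in Appendices~\ref{app:hard} and~\ref{app:lower}.

\subsection{Construction Outline}\label{sec:construction}

To find a stationary point, the learner must discover about $\eps^{-2}$ hidden directions in order. The next direction appears weakly in the Hessian of task $i$, but only when the Hessian is applied to a task-specific vector $v_i$. The vector $v_i$ is easy to learn only near the adapted model of task $i$. That model depends on a second vector $a_i$, which cannot be located within one round. A task is therefore useful only to the extent that the memory describes it, and the memory can describe about $m$ tasks.

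\paragraph{Cutoffs}
Fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. In any dimension, let
\[
\pi_s(z)=\chi(\|z\|/s)\,z,\qquad q(z)=\int_0^{\|z\|}\!\!\int_0^t\chi(t')\,dt'\,dt .
\]
The map $\pi_s$ is the identity for $\|z\|\le s$ and vanishes for $\|z\|\ge2s$. It satisfies $\|\nabla^k\pi_s\|\le Cs^{1-k}$ for $0\le k\le3$. The function $q$ equals $\|z\|^2/2$ on the unit ball. It satisfies $\min\{\|z\|,1\}\le\|\nabla q(z)\|\le\min\{\|z\|,2\}$, $0\preceq\nabla^2q\preceq\Id$ and $\|\nabla^3q\|\le C$.

\paragraph{A multiscale chain}
Let $\lambda>0$, $N=2^J$ and $s_j=2^{j/2}\lambda$. Fix smooth nondecreasing functions $\Gamma,\Phi,\Phi_0$ with compactly supported derivatives such that
\begin{itemize}
\item $\Gamma=0$ on $(-\infty,1]$ and $\Gamma=1$ on $[2,\infty)$;
\item $0\le\Phi\le30$, $\Phi=0$ on $(-\infty,\frac12]$, and $\Phi'=6$ on $[1,2]$;
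\item $0\le\Phi_0\le30$ and $\Phi_0'=6$ on $[-2,2]$.
\end{itemize}
Consider the binary tree of dyadic intervals of $\{1,\dots,N\}$. An interval $I$ of level $j$ has $2^j$ elements, and its largest element is $\mathrm{end}(I)$. If $j\ge1$, it has a left half $I^-$ and a right half $I^+$, and we put $\mathrm{mid}(I)=\mathrm{end}(I^-)$. For $\xi\in\R^N$ define
\[
g_I=\Gamma(\xi_{\mathrm{mid}(I)}/s_j),\qquad P_{\rm root}=1,\qquad P_{I^-}=(1-g_I)P_I,\qquad P_{I^+}=g_IP_I .
\]
These weights describe a smooth binary search for the first undiscovered coordinate. We write $P_u$ for $P_{\{u\}}$. Set
\begin{align*}
h_0(\xi)&=\lambda^2\sum_{u=1}^NP_u\,\Phi_0(\xi_u/\lambda),\\
h_j(\xi)&=s_j^2\sum_{I\text{ of level }j}P_I\Big[30j\,g_I+\Phi(\xi_{\mathrm{mid}(I)}/s_j)+\Phi(\xi_{\mathrm{end}(I)}/s_j)\Big]\qquad(1\le j\le J),
\end{align*}
and $h_+=\sum_{j\ge1}h_j$. Let $\xi^{<u}$ be $\xi$ with the coordinates $u,\dots,N$ replaced by zero.

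\begin{lemma}\label{lem:chain}
The chain has the following properties.
\begin{enumerate}
\item[(a)] For $0\le k\le3$, $\|\nabla^kh_j\|\le C(j+1)s_j^{2-k}$ and $\|\nabla^kP_u\|\le C\lambda^{-k}$. For $j\ge2$, $h_j$ depends only on the even coordinates.
\item[(b)] If $u\ge2$ and $\xi_{u-1}\le\lambda$, then $P_u(\xi)=0$. In a neighborhood of any point with $\max_{k\ge u}|\xi_k|\le\lambda/2$,
\begin{equation}\label{eq:trunc}
h_j(\xi)=h_j(\xi^{<u})\ \ (j\ge1),\qquad h_0(\xi)=h_0(\xi^{<u})+6\lambda P_u(\xi^{<u})\,\xi_u .
\end{equation}
\item[(c)] If $\xi_N\le\lambda/2$ and $c_1,c_2,c_3\in[\frac12,1]$, then $c_2\partial_uh_+(\xi)+c_3\partial_uh_0(\xi)-c_1\xi_u\ge\lambda$ for some $u$.
\end{enumerate}
\end{lemma}

By (a), multiplying $h_j$ by a coordinate of $\pi_{s_j}$ gives a function with third derivative $O(j+1)$. This is what allows the chain to be placed inside an admissible risk.

\paragraph{The tasks}
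Let $D=\lfloor(d-1)/4\rfloor$. Write $w=(x,y)$ with $x=(x^0,x^1)\in\R^D\times\R^D$. In the $y$-space fix a unit vector $e$ and two $D$-dimensional subspaces $\mathcal A,\mathcal V$, all mutually orthogonal. Draw the following objects independently and uniformly:
\begin{itemize}
\item orthonormal systems $(\theta_u)_{u\text{ even}}$ and $(\theta_u)_{u\text{ odd}}$ in $\R^D$, where $1\le u\le N$;
\item unit vectors $a_i\in\mathcal A$ and $v_i\in\mathcal V$ for $1\le i\le n/2$.
\end{itemize}
Let $\xi_u(x)=\ip{\theta_u}{\pi_1(x^0)}$ for even $u$ and $\xi_u(x)=\ip{\theta_u}{\pi_R(x^1)}$ for odd $u$. Put $H_j=h_j\circ\xi$ and $H_+=h_+\circ\xi$. The $n$ tasks come in pairs $(i,\pm)$, with risks
\begin{equation}\label{eq:tasks}
\cL_{i,\pm}(x,y)=\beta q(y)\mp\ip{b_i}{y}/\alpha+E_{i,\pm}(x,y),\qquad b_i=\beta e+ra_i .
\end{equation}
Here $E_{i,-}(x,y)=E_{i,+}(x,-y)$ and
\begin{equation}\label{eq:E}
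\begin{split}
E_{i,+}(x,y)={}&\kappa q(x)-\kappa'\sum_{j=1}^J\ip{e}{\pi_{s_j}(y)}H_j(x)\\
&+\gamma\ip{v_i}{\pi_\lambda(y)}H_0(x)+\gamma r^2\ip{v_i}{\pi_{r/4}(y-b_i)} .
\end{split}
\end{equation}
The constant $\beta$ is given by Lemma~\ref{lem:anchor}. The other parameters are
\[
r=\frac{\gamma}{\Lambda\sqrt K},\qquad \kappa=\alpha\gamma^2r^2,\qquad \kappa'=\frac{\kappa}{\beta(1-\alpha\beta)},\qquad \lambda=\Big(5+\frac{32L_F}{\beta}\Big)\frac\eps\kappa,\qquad R=C_1\lambda,
\]
where $C_1\ge1$ is a large constant and $\gamma$ is a small one. Finally, $J$ is the largest integer with $s_J\le\gamma/\Lambda$. We assume
\begin{equation}\label{eq:regime}
K^3\eps^2\Lambda^6\le c,\qquad d\ge\eps^{-5},
\end{equation}
with $c$ chosen after $\gamma$. It follows that
\begin{equation}\label{eq:sizes}
\lambda=\Theta(K\Lambda^2\eps),\qquad \eps\le\lambda\le\gamma r,\qquad J\le3\Lambda,\qquad 8\le\frac{\gamma^2}{2\Lambda^2\lambda^2}\le N\le\eps^{-2}.
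\end{equation}
We say that a point, or a query at that point, \emph{hits} $u$ if $|\xi_u(x)|>\lambda/2$.

\begin{lemma}\label{lem:instance}
The risks \eqref{eq:tasks}--\eqref{eq:E} satisfy Assumptions~\ref{a1} and~\ref{a3}. Every point with $\|\nabla F\|\le4\eps$ hits $N$.
\end{lemma}

The noise is Gaussian and comes from smooth sample losses (Lemma~\ref{lem:noise}).

\subsection{The Tradeoff for Small Batches}

The \emph{$u$-th truncated instance} is obtained by replacing $h_0,\dots,h_J$ everywhere with the right-hand sides of \eqref{eq:trunc}. It gives the same answers as the true instance until an index $\ge u$ is hit. Define
\[
\nu=\frac mn+K\lambda^2,\qquad \tau=\Big\lfloor\frac{c_*}{K\lambda^2\nu}\Big\rfloor,
\]
where $c_*$ is a small constant. We show that the mean squared correlation between a query and the vector $v_i$ of the current task is $O(\nu)$. The term $m/n$ accounts for the memory, and the term $K\lambda^2$ for what can be learned within the round. This limits the speed at which a new direction is found.

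\begin{lemma}\label{lem:stage}
Let $u\ge3$ be odd. Run an algorithm with $S\le md$ for $T+1\le\eps^{-7}$ rounds on the $u$-th truncated instance. With probability at least $9/10$, no query hits $u$ after the first hit of $u-1$ and within $\tau$ rounds of it.
\end{lemma}

Adding up the delays of the odd indices gives our main theorem.

\begin{theorem}\label{thm:main}
Let $n$ be even, let $m\ge1$, and assume \eqref{eq:regime}. Every $\eps$-accurate $(S,K,T)$-algorithm with $S\le md$ satisfies
\[
KT\ \ge\ \frac{c}{K^4\eps^4\Lambda^{10}}\,\min\Big\{\frac nm,\ \frac1{K^3\eps^2\Lambda^4}\Big\}.
\]
\end{theorem}

Now apply Theorem~\ref{thm:main} with $m=S/d$, and Theorem~\ref{thm:upper} with $\lfloor S/(Cd\log(nd/\eps))\rfloor$ slots.

\begin{corollary}[Tight tradeoff]\label{cor}
Let $K$ be constant, let $n$ be even, and let $d\ge\eps^{-5}$ and $Cd\log(nd/\eps)\le S\le nd$. Suppose that $\eps\le1/n$, or more generally that $n\eps^2\le S/d\le1/\eps$. Then the smallest number of rounds of an $\eps$-accurate algorithm with $S$ bits is
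\[
\widetilde\Theta\Big(\frac{nd}{S\,\eps^4}\Big).
\]
\end{corollary}

For $\eps\le1/n$, the rate $\widetilde O(\eps^{-4})$ therefore requires $\widetilde\Omega(nd)$ bits, and $\widetilde O(nd)$ bits suffice. The corollary also applies to personalized federated learning with stateless clients. There $S$ is the memory of the server, $K$ is the local work of a client, and $T$ is the number of client participations.

\subsection{Handling Larger Batches}

A simpler instance shows that the factor $n/m$ persists for any number of tasks, in logarithmic dimension, and for batches as large as $c/\eps$.

\begin{theorem}\label{thm:threshold}
Let $n$ be even, $m\ge1$, $K\le c/\eps$ and $d\ge C\log(nK)$. Every $\eps$-accurate $(S,K,T)$-algorithm with $S\le md$ satisfies
\[
T\ge\frac{c\,n}{mK^2\eps^2}.
\]
\end{theorem}

By the second part of Theorem~\ref{thm:upper}, the condition on $K$ is sharp up to a constant factor.

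\section{Conclusions and Discussion}

For MAML with small batches and randomly sampled tasks, memory and rounds are interchangeable. In the range of Corollary~\ref{cor}, their optimal product is $nd\,\eps^{-4}$ up to logarithms. The per-task storage introduced by \citet{moml} is thus necessary for matching the rate of ordinary stochastic gradient descent.

Some cases remain open. Our bounds do not match when $n/m\gg\eps^{-2}$ or $m\gg1/\eps$, and we do not claim that the powers of $K$ and $\Lambda$ are optimal. Theorem~\ref{thm:main} needs polynomially large dimension, as do the usual chain lower bounds for randomized algorithms. Its proof also uses that each sample is queried once and that the Hessian is accessed through products.

\appendix

\section{Preliminary Lemmas}

\begin{lemma}\label{lem:noise}
There is a constant $\sigma>0$ with the following property. Any smooth risks admit sample losses that satisfy Assumption~\ref{a2} and whose oracle can be simulated, one query at a time, from the oracle
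\begin{equation}\label{eq:oracle}
(w,p)\longmapsto\big(\nabla\cL_i(w),\nabla^2\cL_i(w)p\big)+\mathcal N\big(0,\tfrac{\sigma^2}d\Id_{2d}\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $z$ be the smooth centered Gaussian field on $\R^d$ with covariance $\exp(-\|w-w'\|^2/2)$. Put $\ell_i(w;z)=\cL_i(w)+\sigma z(w)/\sqrt d$. Differentiating the covariance shows that $\nabla z(w)\sim\mathcal N(0,\Id)$ is independent of $\nabla^2z(w)$, and that
\[
\E[\partial_{jk}z\,\partial_{j'k'}z]=\delta_{jk}\delta_{j'k'}+\delta_{jj'}\delta_{kk'}+\delta_{jk'}\delta_{kj'} .
\]
Thus $\nabla^2z(w)$ is a Gaussian orthogonal ensemble matrix plus an independent standard normal multiple of $\Id$. So $\E\|\nabla^2z(w)\|^2\le Cd$, and Assumption~\ref{a2} holds for small $\sigma$. Moreover, $\nabla^2z(w)p\sim\mathcal N(0,\Id+2pp^\top)$. The simulation adds $\mathcal N(0,2\sigma^2pp^\top/d)$ to the second component of \eqref{eq:oracle}.
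\end{proof}

In all lower bounds we therefore use the oracle \eqref{eq:oracle}, with exactly $K$ queries per round. The instance is random and independent of the algorithm's random string. By averaging, we may fix that string and treat the algorithm as deterministic.

We use the Donsker--Varadhan inequality $\E_P[f]\le\mathrm{KL}(P\|Q)+\log\E_Q[\exp f]$ and the following standard facts.

\begin{lemma}\label{lem:info}
In (a) and (b), suppose that given $\cW$ the vector $\theta$ is uniform on the unit sphere of a $k$-dimensional subspace.
\begin{enumerate}
\item[(a)] If $f$ is a function of $\cW$ and $\|f\|\le1$, then $\Pr(|\ip\theta f|\ge t)\le2\exp(-kt^2/2)$.
\item[(b)] If $f$ is a function of $(X,\cW)$ and $\|f\|\le1$, then $\E\ip\theta f^2\le\frac4k\big(\MI(\theta;X\mid\cW)+1\big)$.
\item[(c)] Let $Y=\mu+\mathcal N(0,\frac{\sigma^2}d\Id)$, with noise independent of $(\mu,\theta,X)$. If $\mu_0$ is a function of $X$, then $\MI(\theta;Y\mid X)\le\frac d{2\sigma^2}\E\|\mu-\mu_0\|^2$.
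\item[(d)] If $X_1,X_2,\dots$ are independent given $\cW$ and $Z$ is discrete, then $\sum_i\MI(X_i;Z\mid\cW)\le\Ent(Z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $f$, the variable $\ip\theta f$ is symmetric, and its even moments are at most those of $\mathcal N(0,1/k)$. This gives (a) and $\E\exp(k\ip\theta f^2/4)\le\sqrt2$. Part (b) follows from Donsker--Varadhan, with $Q$ making $\theta$ and $X$ independent given $\cW$. In (c), the information is at most the expected divergence between the Gaussians centered at $\mu$ and $\mu_0$. Part (d) follows from the chain rule.
\end{proof}

The next lemma confines approximate stationary points to small $y$. The variable $x$ may be absent.

\begin{lemma}\label{lem:anchor}
There are constants $0<\beta\le\min\{\frac18,\frac1{2\alpha}\}$ and $\zeta>0$ such that the following holds. Consider risks of the form \eqref{eq:tasks} with $\|b_i\|\le2\beta$. Suppose that each $E=E_{i,\pm}$ satisfies $E\ge-\zeta$, $E(0)\le\zeta$ and $\|\nabla^kE\|\le\zeta$ for $k=1,2,3$. Then Assumptions~\ref{a1} and~\ref{a3} hold, and
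\[
\nabla^2_{yy}F\succeq\tfrac\beta8\Id\quad\text{if }\|y\|\le\tfrac12,\qquad\qquad\|\nabla_yF\|\ge\tfrac\beta{16}\quad\text{if }\|y\|\ge\tfrac12 .
\]
\end{lemma}

\begin{proof}
The first three derivatives of each risk are at most $C(\beta+\zeta)$. This gives Assumption~\ref{a1}.

First let all $E_{i,\pm}$ vanish. The adapted value of $y$ is then $U(y)\pm b_i$, where $U(y)=y-\alpha\beta\nabla q(y)$. The terms linear in $U$ cancel within each pair. Hence the objective is
\[
F^0(y)=\beta Q(U(y))+\text{const},\qquad Q(z)=\frac1n\sum_{i,\pm}q(z\pm b_i).
\]
The function $Q$ is convex, and it equals $\|z\|^2/2$ plus a constant for $\|z\|\le3/4$. For $\|y\|\le1/2$ we get $\nabla^2F^0=\beta(1-\alpha\beta)^2\Id\succeq\frac\beta4\Id$. For $\|y\|\ge1/2$ we have $\|U(y)\|\ge1/4$, so convexity along rays gives $\|\nabla Q(U(y))\|\ge1/4$. Since $\nabla U\succeq\frac12\Id$, we get $\|\nabla F^0\|\ge\beta/8$. Also $F^0(0)-\inf F^0\le\beta Q(0)\le\beta$.

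Now restore $E$. The adapted point $w^+$ of a task with risk $\cL$ moves by at most $\alpha\zeta$. The gradient of its objective is \eqref{eq:grad}, and the Hessian is
\[
-\alpha\nabla^3\cL(w)[\nabla\cL(w^+)]+(\Id-\alpha\nabla^2\cL(w))\nabla^2\cL(w^+)(\Id-\alpha\nabla^2\cL(w)).
\]
Every factor in these two formulas is bounded and changes by at most $C\zeta$. So $\nabla F$ and $\nabla^2F$ are within $C\zeta$ of $\nabla F^0$ and $\nabla^2F^0$. Likewise $F\ge F^0-C\zeta$ and $F(0)\le F^0(0)+C\zeta$. Choose $\beta$ small, and then $\zeta$ small compared with $\beta$.
\end{proof}

Let $Z$ be a discrete random variable that may depend on the instance in any way. In a \emph{round started from $Z$}, the task and the noise are independent of $Z$ and of the instance. Each query is a function of $Z$, the task, and the earlier answers of that round. Call a query to task $(i,\pm)$ \emph{close} if $\|y\mp b_i\|\le r/2$.

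\begin{lemma}\label{lem:close}
Consider risks of the form \eqref{eq:tasks}. Let the $a_i$ be independent uniform unit vectors in $\mathcal A$, independent of the remaining instance parameters $\Xi$. Suppose that $E_{i,\pm}$ is the sum of a function determined by $\Xi$ and a function determined by $(\Xi,a_i)$ that is supported on $\{\|y\mp b_i\|\le r/2\}$. Suppose also that $Kr^2\le\gamma^2$ for a small constant $\gamma$, that $d\le5D$, and that $D\ge C\log(2K)$. Then a round started from $Z$ contains a close query with probability at most
\[
\frac{16}D\Big(\frac{2\Ent(Z)}n+\exp(-D/16)\Big).
\]
\end{lemma}

\begin{proof}
Fix the task $(i,\pm)$. First suppose that $a_i$ is independent of $(Z,\Xi)$. Deleting the second part of $E_{i,\pm}$ changes no answer before the first close query. It therefore does not change the probability of a close query. Let $Q_1$ be the law of $(a_i,Z,\Xi)$ and the answers after this deletion. Let $Q_0$ be the law after also deleting the term $\mp r\ip{a_i}y/\alpha$ from the risk.

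Under $Q_0$ the queries are independent of $a_i$. For a close query, the normalized projection of $\pm y$ onto $\mathcal A$ has inner product at least $\sqrt3/2$ with $a_i$. By Lemma~\ref{lem:info}(a), a close query has $Q_0$-probability at most $2K\exp(-3D/8)$. Passing to $Q_1$ shifts each of the $K$ Gaussian answers by a vector of norm $r/\alpha$. Hence
\[
\E_{Q_0}\big[(dQ_1/dQ_0)^2\big]=\exp\big(Kr^2d/(\alpha\sigma)^2\big)\le\exp(C\gamma^2D).
\]
By Cauchy--Schwarz, a close query has $Q_1$-probability at most $\exp(-D/8)$.

In general, the occurrence of a close query is determined by $(a_i,Z,\Xi)$ and the fresh noise. The divergence between the law of these variables and their law in the independent case is $\MI(a_i;Z\mid\Xi)$. Apply Donsker--Varadhan to $D/16$ times the indicator of the event. This gives
\[
\tfrac D{16}\Pr(\text{close query}\mid\text{task }(i,\pm))\le\MI(a_i;Z\mid\Xi)+\exp(-D/16).
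\]
Average over the tasks and use Lemma~\ref{lem:info}(d).
\end{proof}

\section{Convergence Analysis of SlotMAML}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
The point $w-\alpha g_1$ is an unbiased estimate of $w-\alpha\nabla\cL_i(w)$, with mean squared error at most $\alpha^2\sigma_G^2/B$. Moreover,
\[
\E[\Est_i(B)\mid g_1]=(\Id-\alpha\nabla^2\cL_i(w))\nabla\cL_i(w-\alpha g_1).
\]
Expand $\nabla\cL_i$ around the exact adapted point. The linear term has mean zero, so the bias is at most $\rho\alpha^2\sigma_G^2/B$. The three averages contribute at most $4L^2\alpha^2\sigma_G^2/B$, $4\sigma_G^2/B$ and $\alpha^2\sigma_H^2(G^2+\sigma_G^2)/B$ to the mean squared error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $m\le\eps^{-2}$, since additional slots do not improve the claimed bound. Give each job its own independent task choice and samples. Consider first the ideal run in which all jobs are completed. The arrival order does not affect the iterates of this run.

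\emph{Accuracy.} By Lemma~\ref{lem:est}, a level-$j$ job has $\E\|X\|^2\le C2^{-j}$. Given $w_t$, the means telescope to $\E\widehat g=\frac1n\sum_i\E\,\Est_i(2^{j_*})$. Therefore, for large $C_0$,
\[
\E\|\widehat g-\nabla F(w_t)\|^2\le C4^{-j_*}+m\sum_{j=0}^{j_*}\frac4{m^2}\,\frac{C2^{-j}}{N_j}\le\frac{\eps^2}{16}.
\]
For finite precision, round every increment of a stored vector to the grid $(\eps^3/\sqrt d)\mathbb Z^d$, at random and without bias. Each rounding error has norm at most $\eps^3$. Rounding the oracle answers changes only the constants in Lemma~\ref{lem:est}. There are at most $mW\le C\eps^{-3}$ jobs per update. So rounding their results and the update itself adds $O(\eps^3)$ to the display, and the total stays below $\eps^2/8$. Smoothness gives
\[
F(w_{t+1})\le F(w_t)-\frac{\|\nabla F(w_t)\|^2-\|\widehat g-\nabla F(w_t)\|^2}{2L_F}.
\]
Summing over $t$ shows that the ideal output satisfies $\E\|\nabla F\|^2\le2L_F\Delta/T_0+\eps^2/8\le\eps^2/4$.

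\emph{Rounds.} A slot needs at most $W$ queries per update, where $1/\eps\le W\le C(\Lambda^2/(m\eps^2)+1/\eps)$. In each round, an unfinished slot is served with conditional probability exactly $1/n$. By the Chernoff bound, it is unfinished after $2nW$ rounds with probability at most $\exp(-W/4)$. So all slots meet all deadlines with probability at least $1-\eps^2$. The total number of rounds is $2nWT_0$, as claimed.

\emph{Memory.} The ideal run stores $\mathrm{poly}(1/\eps)$ vectors over its lifetime, each with second moment $\mathrm{poly}(1/\eps)$. With probability at least $1-\eps^2$, all of them have norm at most $\eps^{-C}$. Each then takes $O(d\log(d/\eps))$ bits. At any time the state consists of $O(m)$ vectors, task indices and counters.

If a deadline or the norm bound is violated, the algorithm returns $0$. Since $\|\nabla F\|\le2G$, its error is at most $\eps/2+4G\eps^2\le\eps$.

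Finally, if $K\ge C/\eps$, every job fits into one round. Take $m=1$ and run each job on the arriving task, which is uniform. This uses at most $WT_0=O(\Lambda^2\eps^{-4})$ rounds and queries, and stores no task index.
\end{proof}

\section{Analysis of the Hard Instance}\label{app:hard}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
(a) Fix $\xi$, and let $A_{j,k}=\sum_{I\text{ of level }j}\|\nabla^kP_I\|$. Then $A_{j,0}=1$, and $A_{J,k}=0$ for $k\ge1$. Apply the product rule to $(1-g_I)P_I$ and $g_IP_I$. The terms in which $g_I$ is not differentiated have total norm $\|\nabla^kP_I\|$. Hence
\[
A_{j-1,k}\le A_{j,k}+C\sum_{l<k}A_{j,l}\,s_j^{\,l-k}.
\]
Induction on $k$ and a geometric sum over the levels give $A_{j,k}\le Cs_j^{-k}$. The bounds in (a) follow from one more use of the product rule. For $j\ge2$, the function $h_j$ involves only midpoints and endpoints of intervals of level at least $2$. These are even.

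(b) The smallest dyadic interval containing $u-1$ and $u$ has midpoint $u-1$ and contains $u$ in its right half. Its gate $g_I$ is a factor of $P_u$ and vanishes when $\xi_{u-1}\le\lambda$.

Now suppose that $|\xi_k|<\lambda/\sqrt2=s_1/2$ for all $k\ge u$. Every $\Gamma$ or $\Phi$ evaluated at one of these coordinates vanishes, just as it does at $\xi^{<u}$. So the weights $P_I$ and the functions $h_j$ with $j\ge1$ agree at $\xi$ and $\xi^{<u}$. The leaves $k>u$ have $P_k=0$. At leaf $u$ we have $\Phi_0(\xi_u/\lambda)=\Phi_0(0)+6\xi_u/\lambda$. This proves \eqref{eq:trunc}.

(c) Let $\omega=c_3/c_2\le2$. Define $V_{\{u\}}=\omega\lambda^2\Phi_0(\xi_u/\lambda)$ and, for $I$ of level $j\ge1$,
\[
V_I=s_j^2\big[30j\,g_I+\Phi(\xi_{\mathrm{mid}(I)}/s_j)+\Phi(\xi_{\mathrm{end}(I)}/s_j)\big]+(1-g_I)V_{I^-}+g_IV_{I^+}.
\]
Then $V:=V_{\rm root}=h_++\omega h_0$. By induction $0\le V_I\le60(j+1)s_j^2$, because each child is at most $60js_{j-1}^2=30js_j^2$. In particular, the coefficient $30js_j^2+V_{I^+}-V_{I^-}$ of $\partial_ug_I$ in $\partial_uV_I$ is nonnegative. A second induction shows that all terms in $\partial_uV_I$ are nonnegative. Consequently $\partial_uV\ge P_I\,\partial_uV_I\ge0$ for all $I$ and $u$.

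We must find $u$ with $c_2\partial_uV-c_1\xi_u\ge\lambda$. Walk down from the root, maintaining
\[
P_I=1\qquad\text{and}\qquad\xi_{\mathrm{end}(I)}\le2s_j,
\]
where $j$ is the level of $I$. Both conditions hold at the root.

Let $j\ge1$. Suppose that $\xi_u\in[s_j,2s_j]$ for $u=\mathrm{mid}(I)$ or $u=\mathrm{end}(I)$. Then $\partial_uV\ge6s_j$, so $c_2\partial_uV-c_1\xi_u\ge s_j\ge\lambda$ and we are done. Otherwise $\xi_{\mathrm{end}(I)}<s_j\le2s_{j-1}$, and there are two cases. If $\xi_{\mathrm{mid}(I)}>2s_j$, then $g_I=1$ and we move to $I^+$. If $\xi_{\mathrm{mid}(I)}<s_j$, then $g_I=0$ and we move to $I^-$. Both moves preserve the conditions.

If the walk reaches a leaf $u$, then $\xi_u\le2\lambda$. For $\xi_u\ge-2\lambda$ we have $c_2\partial_uV\ge6c_3\lambda\ge3\lambda$, which suffices. For $\xi_u<-2\lambda$ we have $-c_1\xi_u\ge\lambda$, which also suffices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:instance}]
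\emph{Regularity.} For $1\le k\le3$, the map $x\mapsto\xi(x)$ has $k$-th derivative at most $C\lambda^{1-k}$. Its even part has $k$-th derivative at most $C$. Since $s_j\le1$, Lemma~\ref{lem:chain}(a) and the chain rule give
\begin{equation}\label{eq:H}
\|\nabla^kH_j\|\le C(j+1)s_j^{2-k}\qquad(0\le k\le3),
\end{equation}
with $C$ independent of $C_1$. For $0\le k\le3$, the $k$-th derivatives of the last three terms of \eqref{eq:E} are thus at most $C\kappa J^2$, $C\gamma\lambda^{3-k}$ and $C\gamma r^{3-k}$. Each of these is at most $C\gamma$. The term $\kappa q(x)$ is nonnegative, vanishes at $0$, and has derivatives at most $C\kappa$. So Lemma~\ref{lem:anchor} applies when $\gamma$ is small.

\emph{The objective at $y=0$.} The two tasks in a pair are reflections of each other, so $F$ is even in $y$. The last term of \eqref{eq:E} vanishes near $y=0$. Task $(i,+)$ therefore adapts $(x,0)$ to $(x-\alpha\kappa\nabla q(x),\,b_i+\delta)$, where
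\[
\delta=\alpha\kappa'H_+(x)\,e-\alpha\gamma H_0(x)\,v_i,\qquad\|\delta\|\le C(\kappa+\lambda^2)\le r/8 .
\]
We have $2s_J<\beta/2\le\|b_i+\delta\|\le1$. So at the adapted point the second and third terms of \eqref{eq:E} vanish, and the last term equals $\gamma r^2\ip{v_i}\delta=-\kappa H_0$. The first two terms of \eqref{eq:tasks} contribute
\[
\text{const}+(\beta-1/\alpha)\ip{b_i}\delta+\tfrac\beta2\|\delta\|^2=\text{const}-\kappa H_++\tfrac{\alpha^2\beta}2\big(\kappa'^2H_+^2+\gamma^2H_0^2\big).
\]
Put $\widetilde q(x)=q(x-\alpha\kappa\nabla q(x))$. We obtain
\begin{equation}\label{eq:gradx}
\nabla_xF(x,0)=\kappa\big[\nabla\widetilde q(x)-c_2\nabla H_+(x)-c_3\nabla H_0(x)\big],
\end{equation}
where $c_2=1-\alpha^2\beta\kappa'^2H_+/\kappa$ and $c_3=1-\alpha\beta H_0/r^2$. Both lie in $[\frac12,1]$ for small $\gamma$, since $0\le H_+\le C$ and $0\le H_0\le30\lambda^2\le30\gamma^2r^2$.

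\emph{Stationary points.} Let $\|\nabla F(x,y)\|\le4\eps$. By Lemma~\ref{lem:anchor} and the evenness of $F$, we have $\|y\|\le32\eps/\beta$. Hence
\[
\|\nabla_xF(x,0)\|\le(4+32L_F/\beta)\eps<\kappa\lambda .
\]
So the bracket in \eqref{eq:gradx} has norm less than $\lambda\le1/8$. By \eqref{eq:H}, $\|\nabla H_+\|+\|\nabla H_0\|\le CJs_J\le C\gamma\le1/8$. On the other hand, $\|\nabla\widetilde q(x)\|\ge1/4$ when $\|x\|\ge1$. Thus $\|x\|<1$, and $\nabla\widetilde q(x)=c_1x$ with $c_1=(1-\alpha\kappa)^2\in[\frac12,1]$.

Only $H_0$ and $H_1$ depend on $x^1$. The $x^1$-component of \eqref{eq:gradx} therefore gives $\|x^1\|\le C\lambda$, with $C$ independent of $C_1$. Choose $C_1>C$. Then $\pi_1$ and $\pi_R$ are the identity near $x^0$ and $x^1$. The component of the bracket along $\theta_u$, in the block of $u$, is
\[
c_1\xi_u-c_2\partial_uh_+(\xi)-c_3\partial_uh_0(\xi).
\]
This has absolute value less than $\lambda$ for every $u$. Lemma~\ref{lem:chain}(c) then forces $\xi_N>\lambda/2$.
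\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

In Lemmas~\ref{lem:corr} and~\ref{lem:stage}, $u$ is odd. Then $|\xi_u|\le2C_1\lambda$, so the truncated $H_0$ still has $k$-th derivative at most $C\lambda^{2-k}$.

\begin{lemma}\label{lem:corr}
Consider a round started from $Z$ on the $u$-th truncated instance, where $u$ is odd and $\Ent(Z)=O(mD)$. Let $(i,\pm)$ be the random task of that round. If $f$ is a function of the task and the queries of the round, and $\|f\|\le1$, then $\E\ip{v_i}f^2\le C\nu$.
\end{lemma}

\begin{proof}
Fix the task, and let $\mathsf p_{i,\pm}$ be the probability of a close query. Let $\Xi'$ consist of all vectors $\theta_k$ and $a_k$. Given $\Xi'$, only the last two terms of \eqref{eq:E} are unknown. Their contribution to the mean of an answer has norm at most $C\lambda$, plus $Cr$ if the query is close. Let $Y_1,\dots,Y_K$ be the answers. The chain rule and Lemma~\ref{lem:info}(c) give
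\[
\MI(v_i;Z,Y_1,\dots,Y_K\mid\Xi')\le\MI(v_i;Z\mid\Xi')+CKD\big(\lambda^2+r^2\mathsf p_{i,\pm}\big).
\]
Average over the task. By Lemma~\ref{lem:info}(d), the first term averages to at most $CmD/n$. By Lemma~\ref{lem:close}, $\mathsf p_{i,\pm}$ averages to at most $C(m/n+1/D)$. Since $Kr^2\le1$, Lemma~\ref{lem:info}(b) yields
\[
\E\ip{v_i}f^2\le C\big(m/n+K\lambda^2+1/D\big).
\]
Finally, $1/D\le\lambda^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
Let $\cW$ consist of all instance parameters except $\theta_u$. Given $\cW$, the vector $\theta_u$ is uniform on the unit sphere of a subspace of dimension at least $D/2$.

\emph{Step 1: an enlarged state.} Mark the first query that hits $u-1$. If there is none, mark the last query of round $T+1$. Let $t_*$ be the round of the marked query. Continue the algorithm past round $T+1$ with dummy queries. By Lemma~\ref{lem:chain}(b), $P_u$ vanishes near every query before the marked one. Hence the history up to the marked query, excluding its answer, is independent of $\theta_u$ given $\cW$.

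Fix a $(\lambda/4)$-net of the ball of radius $2R$ in $\R^D$, with at most $(1+16C_1)^D$ points. For the analysis we add a register, initially empty, which the algorithm never reads. At the first query that hits $u$, counting from the marked query on, the register permanently stores the net point nearest to $\pi_R(x^1)$. For $0\le k\le\tau$ let
\[
Z_k=\big(t_*,\ M_{t_*+k},\ \text{the register after round }t_*+k\big).
\]
Then $\Ent(Z_k)\le\log(T+1)+S+CD\le CmD$. A stored point $z$ has $\|z\|\le2C_1\lambda$ and $|\ip{\theta_u}z|\ge\lambda/4$. Apply Lemma~\ref{lem:info}(b) with $f=z/(2R)$, and with $f=0$ if the register is empty. This gives
\begin{equation}\label{eq:fano}
\Pr(\text{the register is filled by round }t_*+\tau)\le\frac CD\big(\MI(\theta_u;Z_\tau\mid\cW)+1\big).
\end{equation}

\emph{Step 2: the information in one query.} The only part of the risk that depends on $\theta_u$ is the product $\varphi\psi$, where
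\[
\varphi=\ip{v_i}{\pi_\lambda(\pm y)},\qquad\psi=6\gamma\lambda P_u(\xi^{<u}(x))\,\xi_u(x).
\]
These satisfy $\|\nabla^k\varphi\|\le C\lambda^{1-k}$ and $\|\nabla^k\psi\|\le C\lambda^{2-k}$. The function $\varphi$ is determined by $\cW$ and the task. At a query $(w,p)$, the product contributes
\[
\nabla(\varphi\psi)=\psi\nabla\varphi+\varphi\nabla\psi,\qquad
\nabla^2(\varphi\psi)p=\psi\nabla^2\varphi\,p+(\partial_p\psi)\nabla\varphi+(\partial_p\varphi)\nabla\psi+\varphi\nabla^2\psi\,p .
\]
Before each answer, we reveal three extra quantities in the analysis: whether the query hits $u$, and the scalars $\psi$ and $\partial_p\psi$ rounded to multiples of $\lambda/d$. Together they have entropy at most $C\log d$. Given them, the three terms with coefficient $\psi$ or $\partial_p\psi$ are known up to an error $C/d$.

Write $\varphi=\lambda\ip{v_i}{f_1}$ and $\partial_p\varphi=\ip{v_i}{f_2}$. The vectors $f_1,f_2$ have norm at most $C$ and depend only on the query and the sign of the task. The other three terms have total norm at most $C\lambda(|\ip{v_i}{f_1}|+|\ip{v_i}{f_2}|)$.

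Now condition on any variables that include $\cW$, determine the task and the query, and precede the answer. By Lemma~\ref{lem:info}(c), the extra quantities and the answer carry at most
\begin{equation}\label{eq:onequery}
C\log d+CD\lambda^2\,\E\big[\ip{v_i}{f_1}^2+\ip{v_i}{f_2}^2\big]
\end{equation}
conditional information about $\theta_u$.

\emph{Step 3: summation.} In round $t_*$ we bound the expectation in \eqref{eq:onequery} by a constant. At most $K$ answers remain in that round, so
\[
\MI(\theta_u;Z_0\mid\cW)\le CK(\log d+D\lambda^2).
\]
The round $t_*$ is a stopping time for the filtration generated by the instance and the completed rounds. Hence round $t_*+k+1$ has a fresh task and fresh noise, and it is a round started from $Z_k$. By Lemma~\ref{lem:corr}, the expectation in \eqref{eq:onequery} is at most $C\nu$ for each of its queries. The state $Z_{k+1}$ is a function of $Z_k$, the task, the answers and the extra quantities. Data processing and the chain rule give
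\[
\MI(\theta_u;Z_{k+1}\mid\cW)\le\MI(\theta_u;Z_k\mid\cW)+CK(\log d+D\lambda^2\nu).
\]
The right-hand side of \eqref{eq:fano} is therefore at most
\[
C\Big(\frac{K(\tau+1)\log d}D+K\lambda^2+K\lambda^2\nu\tau\Big).
\]
Since $\nu\ge K\lambda^2$ and $\lambda\ge\eps$, we have $K(\tau+1)\le2\eps^{-4}$. As $d\ge\eps^{-5}$, the first term is $O(\eps\Lambda)$. The second is at most $\gamma^4/\Lambda^2$, and the third is at most $c_*$. For small $c_*$ and $\eps$, the total is at most $1/10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $T<N(\tau+1)/8$. Then $K(T+1)\le\eps^{-7}$. Add a round $T+1$ in which the algorithm queries its output. Run the algorithm on the true instance and on all truncated instances, using the same tasks and noise. By Lemma~\ref{lem:chain}(b), the true run and the $u$-th truncated run make the same queries up to and including the first one that hits an index $\ge u$. Let $t_u$ be the round of that query, with $t_u=\infty$ if there is none. Then $t_1\le t_2\le\dots\le t_N$.

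The queries of the $u$-th truncated run do not depend on $\theta_{u+1},\dots,\theta_N$. Given that run and $\theta_1,\dots,\theta_u$, each later $\theta_k$ is uniform on the unit sphere of a subspace of dimension at least $D/2$. Both soft projections have norm at most $2$. Let $\mathcal E$ be the event that, for every $u$, no query of the $u$-th truncated run hits an index above $u$. Lemma~\ref{lem:info}(a) and a union bound give
\[
\Pr(\mathcal E^c)\le2N^2K(T+1)\exp(-D\lambda^2/64)\le1/10 .
\]
On $\mathcal E$, the query defining a finite $t_u$ hits $u$ and no larger index. For $u\ge2$ it comes strictly after the query defining $t_{u-1}$, which is the first hit of $u-1$.

Call an odd index $u\ge3$ \emph{fast} if $\mathcal E$ holds, $t_u<\infty$ and $t_u-t_{u-1}\le\tau$. In that case both defining queries also occur in the $u$-th truncated run. By Lemma~\ref{lem:stage}, $u$ is fast with probability at most $1/10$. By Markov's inequality, with probability at least $7/10$ the event $\mathcal E$ holds and at most half of these $N/2-1$ indices are fast.

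On this event $t_N=\infty$. Otherwise at least $N/8$ of the gaps $t_u-t_{u-1}$ would be at least $\tau+1$, while the gaps sum to at most $T$. So the output does not hit $N$, and Lemma~\ref{lem:instance} gives $\|\nabla F(\widehat w)\|>4\eps$. The expected error, averaged over the random instance, therefore exceeds $2\eps$. Every instance is admissible by Lemmas~\ref{lem:instance} and~\ref{lem:noise}, so the algorithm is not $\eps$-accurate.

Hence an $\eps$-accurate algorithm satisfies
\[
KT\ge\frac{KN(\tau+1)}8\ge\frac{c}{\Lambda^2\lambda^4\nu}.
\]
Substituting $\lambda=\Theta(K\Lambda^2\eps)$ from \eqref{eq:sizes} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Drop the variable $x$, so that $w=y\in\R^d$. Keep $D$, $e$, $\mathcal A$, $\mathcal V$ and the $a_i$ as in Section~\ref{sec:construction}. Let $r=\gamma/\sqrt K$, and let $\theta$ be an independent uniform unit vector in $\mathcal V$. Use the risks \eqref{eq:tasks} with
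\[
E_{i,\pm}(y)=64\eps\,\ip\theta{\pi_{r/4}(y\mp b_i)} .
\]
These functions and their first three derivatives are at most $C\eps/r^2=CK\eps/\gamma^2$. So Lemma~\ref{lem:anchor} applies when $K\le c/\eps$, with $c$ chosen after $\gamma$.

For $\|y\|\le r/4$ the adapted points are $(1-\alpha\beta)y\pm b_i$. On this ball,
\[
F(y)=\tfrac\beta2(1-\alpha\beta)^2\|y\|^2+64\eps(1-\alpha\beta)\ip\theta y+\text{const}.
\]
The point $y^*=-64\eps\theta/(\beta(1-\alpha\beta))$ lies inside the ball and is stationary. By Lemma~\ref{lem:anchor}, every $y$ with $\|\nabla F(y)\|\le4\eps$ satisfies $\|y-y^*\|\le32\eps/\beta\le\|y^*\|/2$. It follows that $\ip\theta{y/\|y\|}^2\ge3/4$. By Markov's inequality, an $\eps$-accurate algorithm returns such a point with probability at least $3/4$. Write $a=(a_i)_i$. Since $D$ is at least a large constant, Lemma~\ref{lem:info}(b) gives
\[
\MI(\theta;M_T\mid a)\ge D/8 .
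\]

Given $a$, the mean of an answer depends on $\theta$ only if the query is close. In that case the dependent part has norm at most $C\eps/r$. Apply Lemma~\ref{lem:close} with $Z=M_t$ and $\Xi=\theta$. Since $D\ge16\log n$, a round contains a close query with probability at most $Cm/n$. Lemma~\ref{lem:info}(c) and the chain rule give
\[
\MI(\theta;M_{t+1}\mid a)\le\MI(\theta;M_t\mid a)+CKD\,\frac{\eps^2}{r^2}\,\frac mn .
\]
The initial state carries no information, and $r^2=\gamma^2/K$. Summing over the rounds gives $D/8\le CTDK^2\eps^2m/n$, which is the claim.
\end{proof}

\end{document}
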